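# Which Interventions Are Worth Their Cost? Viable Arms in Confounded Budgeted Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a budget, the arm to exploit in a causal bandit is the one with the largest ratio of mean reward to cost. We ask which arms can play this role, given only the causal graph and the costs. Every arm has a *reservation price*: it is the unique best arm in some model exactly when it costs less than this price. For $K$-valued variables and arbitrary hidden confounders, we place the price between two graphical quantities that differ by a factor of at most $K$. This settles the question in polynomial time for every arm whose cost is not strictly between them. The factor $K$ is optimal, since any smaller one is NP-hard to achieve. As a consequence, with $N$ intervenable variables, the minimax cumulative regret is NP-hard to approximate within $N^{1/2-\delta}$, even for binary variables and bounded costs.

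## 1 Introduction

In a causal bandit, the arms are interventions on a system with a known causal graph (Lattimore et al., 2016). Nair et al. (2021) added a budget, for no-backdoor graphs and a common cost for all interventions. Jamshidi, Etesami and Kiyavash (2024) allowed general graphs and a separate cost for each arm. Their cumulative regret algorithm tries every arm, and its guarantee has a term for every suboptimal one.

The graph and the costs can rule out an arm before any data arrive. Take the binary chain $X_1\to X_2\to Y$, with one cost per variable. The mean of $do(X_1=1)$ is an average of the two means of $X_2$. This arm can therefore be the unique best one only if $X_1$ is cheaper than $X_2$.

Now give $X_2$ and $Y$ a common cause $Z$. Let $Z$ be a fair bit, and set $X_1=0$, $X_2=X_1\oplus Z$ and $Y=X_2\oplus Z$. Then $do(X_1=1)$ has mean $1$, both arms of $X_2$ have mean $1/2$, and all other arms have mean $0$. The same arm is now worth up to twice the cost of $X_2$.

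This suggests our question: *on a given graph, what is the most an intervention can cost and still be the best arm in some model?*

**Contribution:**

- We give graphical bounds $L\le\pi\le H\le KL$ on the reservation price $\pi$, and we determine exactly when $\pi=L$ (Theorem 1). This gives a pruning algorithm that is exact for equal intervention costs and for no-backdoor graphs.
- We show that it is NP-hard to distinguish $\pi=KL$ from $\pi\le(1+\epsilon)L$ (Theorem 3). Thus each of the two generalizations made by Jamshidi et al. leaves the question tractable, while their combination does not.
- We show that, unless P = NP, no polynomial-time computable function of the graph, the costs and the budget describes the minimax regret within a factor $N^{1/2-\delta}$ (Theorem 4).

### 1.1 Related Work

Lee and Bareinboim (2018, 2019) characterize the possibly-optimal intervention sets when any set of manipulable variables can be chosen. They also use parity models like the one above. Simoes et al. (2025) characterize the relevant nodes for single-node conditional interventions without hidden confounders, using pairs of disjoint paths. Recent work treats several objectives (Elahi et al., 2026) and Markov equivalence classes (Park and Lee, 2026). To our knowledge, possible optimality has not been studied for reward-to-cost ratios. There one needs to know by what factor an arm can beat the others. Akbari et al. (2022) prove hardness for a different problem with costs, that of identifying an effect at minimum cost.

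Our gates are the dominators of flow-graph theory, and our upper bound rests on the natural bounds of Manski (1990). The reduction uses a node that can forward only one of several sources, a gadget from network coding (Lehman and Lehman, 2004). Its analysis relies on Witsenhausen (1975) and Guruswami and Lee (2018).

## 2 Preliminaries

**Causal structure:** Let $\mathcal G$ be an acyclic directed mixed graph on observed variables $\mathbf V$. The reward $Y\in\mathbf V$ is binary. The other observed variables take values in $\{0,\dots,K-1\}$, with $K\ge2$. We regard each bidirected edge as a hidden root with two children, and the word *node* includes these roots. A *model* makes each node a function of its parents and its own independent noise.

**Causal multi-armed bandits:** The intervenable variables are $X_1,\dots,X_N\in\mathbf V\setminus\{Y\}$. The arms are the observation $a_0$ and the interventions $a_{i,x}=do(X_i=x)$. A pull reveals all of $\mathbf V$. Arm $a$ has mean reward $\mu_a$ and cost $c_a\ge c_0=1$. We write $\mu_{V,v}$ and $c_{V,v}$ for the arm $do(V=v)$, and $\mathcal C$ for the list of costs.

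**Cumulative regret:** The regret $R_c(B)$ is the expected reward attainable with budget $B$ when the model is known, minus that of the learner. The former lies in $[Br^*-1,Br^*]$, where $r^*=\max_a\mu_a/c_a$. The minimax regret of $(\mathcal G,\mathcal C)$ is

$$R^*(B)=\inf_{\text{learners}}\ \sup_{\text{models on }\mathcal G}R_c(B).$$

**Definition 1 (Viable arm).** An interventional arm $a$ is *viable* if, in some model, $\mu_a/c_a>\mu_b/c_b$ for every $b\ne a$. Its *reservation price* is

$$\pi(a)=\sup_{\text{models with }\mu_a>0}\ \frac{\mu_a}{\max_{b\ne a}\mu_b/c_b}\ \in(0,\infty].$$

The price does not depend on $c_a$, and $a$ is viable if and only if $c_a<\pi(a)$. A learner that never pulls a viable arm has linear regret in some model.

**Remark 1.** Viability, $\pi$ and $R^*(B)$ are unchanged if models must be strictly positive. To see this, replace each variable by a uniform value with a small probability. The means are continuous in this probability, and so is the regret of a fixed learner with a fixed budget.

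## 3 Viable Arms in General Graphs

**Definition 2 (Gate).** Let $X_i$ be an ancestor of $Y$. A *gate* of $X_i$ is an intervenable variable $D\ne X_i$ that lies on every directed path from $X_i$ to $Y$. The gate is *confounded* if some node has both a directed path to $D$ avoiding $X_i$ and a directed path to $Y$ avoiding $D$.

Let $h_D=\sum_d c_{D,d}$ for a confounded gate, and $h_D=\max_d c_{D,d}$ otherwise. Define

$$L_i=\min_D\max_d c_{D,d},\qquad H_i=\min_D h_D,$$

where $D$ ranges over the gates of $X_i$ and an empty minimum is $\infty$. Then $L_i\le H_i\le KL_i$. Both quantities can be computed by reachability tests.

> **Algorithm 1: Budgeted Pruning in General Graphs**
>
> **Input:** $\mathcal G$, $\mathcal C$
>
> 1. Keep $a_0$. Discard the arms of all variables that are not ancestors of $Y$.
> 2. Compute $L_i$ and $H_i$ for every remaining $X_i$.
> 3. Discard $a_{i,x}$ if $c_{i,x}\ge H_i$.
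> 4. Keep every other $a_{i,x}$. Mark it *viable* if $c_{i,x}\le L_i$, and *undecided* otherwise.

**Theorem 1.** *If $X_i$ is an ancestor of $Y$, then for every $x$,*

$$L_i\le\pi(a_{i,x})\le H_i .$$

*Moreover, $\pi(a_{i,x})>L_i$ whenever $H_i>L_i$.*

The last assertion settles the case where an arm costs exactly $L_i$. It requires one model in which the arm beats all the cheapest gates at once, while the variables that carry the confounding remain poor arms.

**Corollary 2.** *In every model, Algorithm 1 keeps an arm of ratio $r^*$. Arms marked viable are viable, and discarded arms are not. No arm is undecided in any of the following cases:*

1. *All interventions have the same cost.*
2. *No intervenable variable has an unblocked backdoor path to $Y$.*
3. *Costs depend only on the variable, and distinct intervention costs differ by a factor of at least $K$.*

The proofs are in Appendix B.

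## 4 Lower Bounds

Fix $K\ge2$. In the instances below there are no hidden confounders, and every variable except $Y$ is intervenable. They therefore satisfy the identifiability assumption of Jamshidi et al. (2024). The proofs are in Appendix C.

**Reservation price:** Algorithm 1 leaves open the window $L_i<c_{i,x}<H_i$. Every point of this window is hard.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is an integer $C$ with the following property. It is NP-hard to distinguish $\pi(a_{1,1})=KC$ from $\pi(a_{1,1})\le(1+\epsilon)C$, even when $L_1=C$, $H_1=KC$, and all other arms cost $1$, $C$ or $KC$.*

Consequently, for each fixed rational $\gamma\in(1,K)$, it is NP-hard to decide whether an arm of cost $\gamma L_i$ is viable. For $\gamma\le1$ and $\gamma\ge K$, Algorithm 1 decides this. It is also NP-hard to compute $\hat\pi$ with $\hat\pi\le\pi\le\gamma\hat\pi$ for fixed $\gamma<K$, whereas $\hat\pi=L_i$ achieves $\gamma=K$.

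**Cumulative regret:** Placing many arms inside the window turns this constant gap into a polynomial one.

**Theorem 4.** *There are constants $\alpha>0$ and $\bar c$, depending only on $K$, such that for every $\delta\in(0,1/2)$ it is NP-hard to distinguish the following cases, given $(\mathcal G,\mathcal C)$ with all costs at most $\bar c$:*

- *At least $N/2$ arms are viable, and $R^*(B)\ge\alpha\sqrt{NB}$ for all $B\ge\bar cN$.*
- *At most $N^\delta$ arms are viable, and $R^*(B)\le N^\delta\sqrt B$ for all $B\ge\bar cN$.*

**Proposition 5.** *For $K=2$, Theorems 3 and 4 hold even when $c_{i,0}=c_{i,1}$ for every $i$.*

**Remark 2.** Theorem 4 concerns pruning and regret formulas that use only the graph and the costs. It does not exclude an efficient learner that prunes from data and nearly attains $R^*(B)$ without knowing its value.

## 5 Examples

In each of the four general graphs used in the experiments of Jamshidi et al. (2024), $Y$ has one parent and no bidirected edge. That parent is an unconfounded gate of every other intervenable variable. With equal intervention costs, Algorithm 1 therefore keeps only three arms.

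Unequal costs bring upstream arms back. In their confounded graph with $N=6$, the gates of $X_1$ are $X_3$, which is confounded through $X_2$, and $X_6$. Suppose the arms of $X_3$ cost $2$ and those of $X_6$ cost $3$. Then $L_1=2$ and $H_1=3$, so an arm of $X_1$ is viable at cost $2$ and not at cost $3$.

## 6 Conclusion

The gates of a variable determine the reservation prices of its arms within a factor $K$, and no efficient method does better unless P = NP. This uncertainty alone makes the minimax regret hard to approximate. Whether a polynomial-time learner can be nearly minimax optimal for every graph and cost list remains open.

## Appendix A. Technical Preliminaries

The *maximal correlation* $\rho(Z;W)$ is the supremum of $\mathbb E[f(Z)g(W)]$ over mean-zero $f(Z)$ and $g(W)$ of variance at most one.

**Fact 6 (Witsenhausen, 1975).** *For finitely many independent pairs $(Z_v,W_v)$, we have $\rho((Z_v)_v;(W_v)_v)=\max_v\rho(Z_v;W_v)$.*

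Call a hypergraph *$k$-rainbow* if some $k$-coloring of its vertices puts all $k$ colors in every edge. Call it *$k$-uncolorable* if every $k$-coloring has a monochromatic edge. The next fact is a special case of the main theorem of Guruswami and Lee (2018).

**Fact 7.** *For every fixed $k\ge2$, it is NP-hard to distinguish $k$-rainbow hypergraphs from $k$-uncolorable ones.*

**Fact 8 (Audibert and Bubeck, 2009).** *With $n$ arms, rewards in $[0,1]$ and $T\ge n$ rounds, the MOSS algorithm has expected regret at most $49\sqrt{nT}$.*

**Lemma 9.** *If $Z_1,\dots,Z_k$ are independent and $W$ takes at most $K$ values, then $\sum_\ell\rho(Z_\ell;W)^2\le K-1$.*

*Proof.* Let $(g_u)$ be an orthonormal basis of the mean-zero functions of $W$. It has at most $K-1$ elements. The number $\rho(Z_\ell;W)$ is the operator norm of $g\mapsto\mathbb E[g\mid Z_\ell]$ on this space. Its square is therefore at most $\sum_u\|\mathbb E[g_u\mid Z_\ell]\|_2^2$.

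The spaces of mean-zero functions of the different $Z_\ell$ are orthogonal. Bessel's inequality gives $\sum_\ell\|\mathbb E[g_u\mid Z_\ell]\|_2^2\le1$ for each $u$. Summing over $u$ proves the claim. ∎

## Appendix B. Proofs of Section 3

Write $V[b]$ for the value of $V$ under arm $b$, with all arms evaluated on the same noise.

**Lemma 10.** *Let $a=a_{i,x}$ and let $D$ be a gate of $X_i$. On the event $D[a]=d$, we have $Y[a]=Y[do(D=d)]$. Hence $\mu_a\le\sum_d\mu_{D,d}$. If $D$ is unconfounded, then $\mu_a=\sum_dP(D[a]=d)\,\mu_{D,d}$.*

*Proof.* Setting $D$ to the value it already has changes nothing. Once $D$ is set, $Y$ no longer depends on $X_i$. This proves the first two claims.

The value $D[a]$ depends only on the noise of nodes with a directed path to $D$ avoiding $X_i$. The value $Y[do(D=d)]$ depends only on the noise of nodes with a directed path to $Y$ avoiding $D$. Here paths of length zero are included. For an unconfounded gate the two sets are disjoint, so the two values are independent. ∎

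### Proof of Theorem 1

Let $a=a_{i,x}$ and $L=L_i$. By Lemma 10, every gate satisfies

$$\mu_a\le h_D\max_d\frac{\mu_{D,d}}{c_{D,d}}.\tag{1}$$

Therefore $\pi(a)\le H_i$.

**Step 1: the bound $\pi(a)\ge L$.** Let $X_i=V_0,V_1,\dots,V_h=Y$ be the nodes on every directed path from $X_i$ to $Y$, in order. The gates are the intervenable ones among $V_1,\dots,V_{h-1}$.

No other node separates $V_{l-1}$ from $V_l$. By Menger's theorem, they are joined by an edge or by two internally disjoint directed paths, which we call *branches*. Make one such choice for each $l$, and call the union the *backbone*. Give *level* $l$ to $V_l$ and to the interior nodes of the branches ending at $V_l$.

Give each node one value called *on*. Choose $x$ for $X_i$, $1$ for $Y$, and a most expensive value for each gate. All other values are read as *off*, and a mechanism that outputs off uses a fixed one of them.

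Let $X_i$ and all nodes outside the backbone be off. Let every other backbone node be on exactly when all its backbone predecessors are on. An arm that turns some $V_l$ on has mean $1$. Every other arm has mean $0$, since an intervention inside one branch leaves the other branch off. Thus $\pi(a)\ge L$, including when $L=\infty$.

From now on assume $H_i>L$. Let $\Gamma$ be the set of levels of the gates that attain $L$. All these gates are confounded.

**Step 2: choosing confounding paths.** An *entry path* is a directed path with at least one edge that ends at a backbone node other than $X_i$ and has no other backbone node. Its level is that of its last node.

For each $g\in\Gamma$, some node has entry paths of levels $\le g$ and $>g$. Indeed, take the node and the two paths of Definition 2 for $V_g$. A backbone node of level $\le g$ cannot reach $Y$ while avoiding $V_g$, and one of level $>g$ cannot reach $V_g$. So the node lies outside the backbone, and we can cut each path at its first backbone node.

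Set $g_0=h$ and $g_1=\max\Gamma$. Given $g_t$, choose entry paths $P_t$ and $Q_t$ with a common start $Z_t$, such that $Q_t$ has level $>g_t$ and the level $\ell_t\le g_t$ of $P_t$ is as small as possible. By moving the start to their last common node, we may assume they share only $Z_t$. Let $g_{t+1}$ be the largest element of $\Gamma$ below $\ell_t$, and stop if there is none. Then

$$g_1\ge\ell_1>g_2\ge\ell_2>\cdots,$$

and the intervals $[\ell_t,g_t]$ cover $\Gamma$.

By minimality, no node has entry paths of levels $<\ell_t$ and $>g_t$. For $s>t$ this has two consequences. Here two paths *meet* if they share a node outside the backbone.

- All entry paths from $Z_s$ have level $\le g_t$. So neither $P_s$ nor $Q_s$ meets $Q_t$, and the level of $Q_s$ lies in $(g_s,g_{s-1}]$.
- All entry paths from $Z_t$ have level $\ge\ell_t$. So $P_t$ does not meet $P_s$, and it can meet $Q_s$ only if $s=t+1$.

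If $Q_{t+1}$ meets $P_t$, reroute it along $P_t$ from their first common node. That node is neither $Z_t$ nor $Z_{t+1}$, and the new level $\ell_t$ still lies in $(g_{t+1},g_t]$.

After rerouting, the edges of the chosen paths lead from $Z_t$ only to nodes of $P_t\cup Q_t$. Also, the paths $Q_t$ have distinct levels.

**Step 3: the model.** Let $Z_t$ be on with probability $\eta^t$, independently. Any other non-backbone node of a chosen path is on exactly when one of its predecessors on a chosen path is on. The remaining non-backbone nodes and $X_i$ are off. A backbone node is *alarmed* if one of its predecessors on a chosen path is on.

Each backbone node $V\ne X_i$ has two private coins $\xi_V,\xi'_V$, each equal to $1$ with probability $\lambda=1/(4|\mathbf V|L)$. Identify on with $1$ and off with $0$. The *input* $I_V$ is defined as follows.

- If $V$ has one backbone predecessor, $I_V$ is its value.
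- If $V$ has two, $A$ and $A'$, then $I_V=A\wedge(A'\vee\xi_V)$. If some $Q_t$ ends in the interior of one of these two branches, $A$ is taken from that branch.

Set $V=I_V$ when $V$ is not alarmed, and $V=(1-I_V)\xi'_V$ when it is.

**Step 4: comparing the arms.** If every $Z_t$ is off, then $Y[a]=1$. So $\mu_a\to1$ as $\eta\to0$. We show that $\mu_b/c_b<\mu_a/L$ for all $b\neq a$ once $\eta$ is small, which gives $\pi(a)>L$.

Suppose first that $b$ does not turn a gate on. When all coins are $0$, a backbone node not set by $b$ is on only if all its backbone predecessors are on. As in Step 1, this forces $Y[b]=0$. Hence $\mu_b/c_b\le2|\mathbf V|\lambda=1/(2L)$.

If $b$ turns on a gate that does not attain $L$, then $\mu_b/c_b\le1/c_b<1/L$.

Finally, let $b$ turn on $V_g$ for some $g\in\Gamma\cap[\ell_t,g_t]$, and let $b'$ turn it off. Then $c_b=L$, and Lemma 10 gives

$$\mu_a-\mu_b=\mathbb E\big[\mathbf 1\{V_g[a]\text{ is off}\}\,(Y[b']-Y[b])\big].$$

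If $Z_s$ is off for all $s\ge t$, no node of level $\le g$ is alarmed, and the integrand vanishes. The event that only $Z_t$ is on has probability $\eta^t(1-O(\eta))$. All remaining cases together have probability $O(\eta^{t+1})$.

When only $Z_t$ is on, exactly the last nodes of $P_t$ and $Q_t$ are alarmed. Let $l>g$ be the level of $Q_t$.

- Under $b$, the last node of $Q_t$ has input on and outputs off. By the choice of $A$, the node $V_l$ is off, so $Y[b]=0$.
- Under $b'$, that node has input off. If its coin $\xi'$ and the coin $\xi_{V_l}$ are both $1$, then $Y[b']=1$.
- Under $a$, the last node of $P_t$ outputs off. If $\xi_{V_{\ell_t}}=0$, then $V_{\ell_t}$ is off, and so is $V_g$.

These three coins are distinct. Therefore

$$\mu_a-\mu_b\ge(1-\lambda)\lambda^2\eta^t-O(\eta^{t+1}),$$

which is positive for small $\eta$. ∎

### Proof of Corollary 2

An arm of a non-ancestor has mean $\mu_0$ and costs at least $1$, so its ratio is at most that of $a_0$. By (1), any other discarded arm has ratio at most that of an arm of one of its gates. Gates come later in topological order, so repeating this argument ends at a kept arm. The marks are correct by Theorem 1.

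An undecided arm has $L_i<c_{i,x}<H_i\le KL_i$, which is impossible in cases 1 and 3. In case 2 no gate is confounded, because the two paths of Definition 2, taken from their last common node, would form an unblocked backdoor path. Hence $H_i=L_i$. ∎

## Appendix C. Proofs of Section 4

### C.1 The construction

Given $\epsilon$, set

$$k=\lceil K^3/\epsilon^2\rceil,\qquad \beta=\frac{\epsilon}{24K},\qquad J=\lceil1/\beta\rceil,$$

and let $C\ge(11/\beta)^2$ be a multiple of $4$.

Let $\mathcal H$ be a hypergraph. A *test* is a pair $(e,\ell)$ consisting of an edge and a color in $[k]$. Number the tests $1,\dots,m$. A *block* consists of:

- for each vertex $v$, roots $Z_{v,1},\dots,Z_{v,k}$ and a node $W_v$ with these $k$ parents;
- a directed path $S_0\to D_1\to S_1\to\cdots\to D_m\to S_m$;
- for the $t$-th test $(e,\ell)$ and every $v\in e$, edges $Z_{v,\ell}\to D_t$ and $W_v\to S_t$.

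Put $J$ copies of the block in series, identifying the last path node of each with the first path node of the next. Call the resulting endpoints $O_0,\dots,O_J$. Add *sources* $X_1,\dots,X_M$ as parents of $O_0$, and add the edge $O_J\to Y$.

The arms $do(S_t=s)$ with $s\ne1$ cost $1$. The arms $do(D_t=d)$ cost $C$. All other block arms cost $KC$. The costs of the source arms are set later.

The gates of a source are the path nodes. Each $D_t$ is confounded, so $L_i=C$ and $H_i=KC$ for every source. Each $O_j$ is an unconfounded gate of the sources and of all earlier path nodes.

In any model, let $r$ be the largest ratio among $a_0$ and the block arms, and put $u=Cr$. Then, in every block,

$$\mu_{D_t,d}\le u,\qquad \mu_{S_t,1}\le Ku,\qquad \mu_{S_t,s}\le\beta u\quad(s\ne1).\tag{2}$$

**Lemma 11.** *Suppose $\mathcal H$ is $k$-rainbow. For any $\theta\in[0,1]^M$ there is a model with $r=1/(KC)$, in which $a_{i,1}$ has mean $\theta_i$ and the other source arms have mean $0$. The parameter $\theta_i$ affects the law of no arm except $a_{i,1}$.*

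*Proof.* Let $\chi$ be a rainbow coloring. Make the roots $Z_{v,\ell}$ uniform, and set $W_v=Z_{v,\chi(v)}$. For the $t$-th test $(e,\ell)$, choose $v\in e$ with $\chi(v)=\ell$, and set

$$D_t=S_{t-1}+Z_{v,\ell},\qquad S_t=D_t-W_v\pmod K.$$

Let all sources be $0$, and let $Y=\mathbf 1\{O_J=1\}$. The node $O_0$ has independent coins of biases $\theta_i$. It equals $1$ if, for some $i$, both $X_i$ and the $i$-th coin equal $1$. Otherwise it equals $0$.

Each undisturbed test copies $S_{t-1}$ to $S_t$. This gives the stated source means. It also shows that $a_0$ and the block arms of cost $1$ have mean $0$, and that $\mu_{D_t,d}=1/K$. The remaining block arms cost $KC$ and have mean at most $1$. ∎

**Lemma 12.** *Suppose $\mathcal H$ is $k$-uncolorable. In any model satisfying (2), every source arm $a$ has $\mu_a\le(1+\epsilon)u$.*

*Proof.* Suppose $\mu_a>(1+\epsilon)u$. We construct a $k$-coloring with no monochromatic edge.

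*A nearly lossless block.* Let $y_j=\mu_{O_j,1}$ and $p_j=P(O_j=1\mid do(O_{j-1}=1))$. Lemma 10 and (2) give $(1+\epsilon)u<y_0\le Ku$, so $u>0$. They also give

$$y_{j-1}-\beta u\le p_j\,(y_j-\beta u).$$

Hence $y_j$ is nondecreasing. Since $y_0-\beta u>u$ and $y_J\le Ku$, we obtain $\prod_jp_j\ge1/K$. Some block therefore has $p_j\ge K^{-1/J}\ge1-K\beta$.

Fix this block, so that $S_m=O_j$. For an arm $b$ on its path, Lemma 10 gives $\mu_b\ge y_jP(S_m[b]=1)$. By (2),

$$P\big(S_m[do(D_t=d)]=1\big)\le\frac1{1+\epsilon},\qquad P\big(S_m[do(S_t=s)]=1\big)\le\beta\quad(s\ne1).\tag{3}$$

*Every test needs correlation.* Write $\Psi_t(s)=S_m[do(S_t=s)]$ and $S_t^*=S_t[do(S_0=1)]$, so that $\Psi_t(S_t^*)=\Psi_0(1)$. Let $\mathcal E_t$ be the event that $\Psi_0(1)=1$ and that $\Psi_t(s)\ne1$ for all $s\ne1$. By (3), it fails with probability at most $2K\beta=\epsilon/12$. On $\mathcal E_t$ we have $S_t^*=1$ and $\Psi_t(1)=1$.

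Fix the $t$-th test $(e,\ell)$, and define

$$D=D_t[do(S_{t-1}=1)],\qquad I_d=\mathbf 1\{S_t[do(D_t=d)]=1\}.$$

On $\mathcal E_{t-1}\cap\mathcal E_t$ we have $I_D=1$, so $\mathbb E I_D\ge1-\epsilon/6$. On $\mathcal E_t\cap\{I_d=1\}$, the arm $do(D_t=d)$ gives $S_m=1$. Thus $\mathbb E I_d\le1/(1+\epsilon)+\epsilon/12$ by (3). Combining these bounds,

$$\sum_d\operatorname{Cov}(\mathbf 1\{D=d\},I_d)=\mathbb E I_D-\sum_dP(D=d)\,\mathbb E I_d\ \ge\ \frac{\epsilon}{1+\epsilon}-\frac\epsilon4\ \ge\ \frac\epsilon4 .$$

Let $\mathbf Z=(Z_{v,\ell})_{v\in e}$ and $\mathbf W=(W_v)_{v\in e}$. The variable $D$ depends on $\mathbf Z$ and private noise, while $I_d$ depends on $\mathbf W$ and other private noise. After averaging out the noise, each term is the covariance of a $[0,1]$-valued function of $\mathbf Z$ with one of $\mathbf W$. It is therefore at most $\rho(\mathbf Z;\mathbf W)/4$, and we get $\rho(\mathbf Z;\mathbf W)\ge\epsilon/K$.

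The pairs $(Z_{v,\ell},W_v)$ are independent across $v$. By Fact 6,

$$\text{some }v\in e\text{ has }\rho(Z_{v,\ell};W_v)\ge\epsilon/K.\tag{4}$$

*The coloring.* By Lemma 9, every vertex $v$ has a color $\chi(v)$ with

$$\rho(Z_{v,\chi(v)};W_v)^2\le\frac{K-1}{k}<\frac{\epsilon^2}{K^2}.$$

By (4), for every edge $e$ and color $\ell$, some $v\in e$ has $\chi(v)\ne\ell$. So no edge is monochromatic, a contradiction. ∎

### C.2 Proof of Theorem 3

Take $M=1$, and let the source arms cost $KC$. If $\mathcal H$ is $k$-rainbow, Lemma 11 with $\theta_1=1$ gives $\pi(a_{1,1})\ge KC$, and Theorem 1 gives equality. If $\mathcal H$ is $k$-uncolorable, Lemma 12 gives $\pi(a_{1,1})\le(1+\epsilon)C$. The construction has polynomial size, so Fact 7 applies. ∎

### C.3 Proof of Theorem 4

Take $\epsilon=1/2$ and $\bar c=KC$, and let all source arms cost $c=3\bar c/4$. Let $n$ be the number of non-source arms, including $a_0$. Choose $M=(50\bar cn)^{\lceil1/\delta\rceil}$. Then $M\le N\le2M$ and $50\bar cn\le N^\delta$. Let $B\ge\bar cN$.

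*The uncolorable case.* By Lemma 12, every source arm has ratio at most $2r/K\le r$. So at most $n$ arms are viable, and a non-source arm attains $r^*$.

Divide the budget into $\lfloor B/\bar c\rfloor$ phases of size $\bar c$. In each phase, choose one non-source arm $b$ and pull it $\bar c/c_b$ times. The reward of the phase, divided by $\bar c$, lies in $[0,1]$ and has mean $\mu_b/c_b$. Choosing the arms by MOSS, Fact 8 gives

$$R^*(B)\le49\sqrt{\bar cnB}+\bar c\le N^\delta\sqrt B.$$

*The rainbow case.* We use the standard change-of-measure argument. Let $T=B/c\ge M$ and $\Delta=\frac1{10}\sqrt{M/T}$. In Lemma 11, let model $0$ have all $\theta_i=3/4$, and let model $j$ raise $\theta_j$ to $3/4+\Delta$. In model $j$, every arm other than $a_{j,1}$ has ratio at most $1/\bar c$. Hence all $M$ arms $a_{j,1}$ are viable.

Fix a learner, and let $T_j$ count its pulls of $a_{j,1}$. Since $\sum_jT_j\le T$, some $j$ has $\mathbb E_0T_j\le T/M$. Models $0$ and $j$ differ only on this arm, where their Kullback–Leibler divergence is at most

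$$\frac{\Delta^2}{(3/4+\Delta)(1/4-\Delta)}\le8\Delta^2.$$

Pad the history with uninformative rounds to length $\lfloor B\rfloor$. By the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1), the two laws of the history have divergence at most $8\Delta^2T/M=2/25$. Pinsker's inequality gives $\mathbb E_jT_j\le T/M+T/5\le T/2$.

In model $j$, the learner earns at most $B/\bar c+\Delta\,\mathbb E_jT_j$ in expectation. Always pulling $a_{j,1}$ earns at least $B/\bar c+\Delta T-1$. Therefore

$$R^*(B)\ge\frac{\sqrt{MT}}{20}-1\ge\frac1{40}\sqrt{\frac{NB}{2\bar c}}.$$

Fact 7 completes the proof. ∎

### C.4 Proof of Proposition 5

Let $K=2$. Replace each edge $S_{t-1}\to D_t$ by the paths $S_{t-1}\to A_t\to F_t$ and $S_{t-1}\to A'_t\to F_t$, followed by $F_t\to D_t$. The arms of $A_t$ and $A'_t$ cost $1$, those of $D_t$ cost $C$, and all other block arms cost $2C$.

Lemma 11 still holds if we set $A_t=A'_t=S_{t-1}$ and $F_t=A_t\wedge A'_t$, and let $D_t$ read $F_t$. The proof of Lemma 12 is also unchanged, since the new nodes only add private noise to $D$. It remains to derive the last inequality of (2), after renaming values. We may assume that some source arm has mean greater than $u$, since otherwise the conclusion of Lemma 12 already holds.

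Since $O_J$ is the only parent of $Y$, one of its arms has mean at most $\mu_0\le r$. Name that value $0$. Then $y=\mu_{O_J,1}\in(u,2u]$. With $\nu_b=P(O_J[b]=1)$, every arm satisfies

$$y\nu_b\le\mu_b\le y\nu_b+r.$$

In particular, $\nu_b\le1/C$ for every arm of cost $1$.

Fix $S=S_{t-1}$. Let $w(s,f)$ be the probability that $S[a_0]=s$ and $O_J[do(F_t=f)]=1$. Let $p(f\mid s,s')$ be the probability that $F_t=f$ when $A_t$ is generated from input $s$ and $A_t'$ from input $s'$. The noise of these three nodes is independent of the events defining $w$. Averaging the bound $\nu_b\le1/C$ over the arms of $A_t$, and then over those of $A_t'$, gives

$$w(s,f)\,p(f\mid s',s)\le\frac1C,\qquad w(s,f)\,p(f\mid s,s')\le\frac1C\qquad\text{for all }s,s',f.\tag{5}$$

Splitting according to the value of $S[a_0]$ also gives

$$\nu_{S,1-s}\le\frac1C+\sum_fw(s,f)\,p(f\mid1-s,1-s).$$

Suppose $\nu_{S,0}$ and $\nu_{S,1}$ both exceed $5/\sqrt C$. Then for each $s$ there is an $f_s$ such that both $w(s,f_s)$ and $p(f_s\mid1-s,1-s)$ exceed $2/\sqrt C$.

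- If $f_0=f_1=f$, then $w(0,f)\,p(f\mid0,0)>4/C$, contradicting (5).
- If $f_0\ne f_1$, then (5) makes both $p(f_0\mid1,0)$ and $p(f_1\mid1,0)$ smaller than $1/2$, although they sum to $1$.

So one value of $S$, which we name $0$, has $\nu_{S,0}\le5/\sqrt C$. It follows that $\mu_{S,0}\le11u/\sqrt C\le\beta u$. Thus (2) holds, and the proofs in C.2 and C.3 apply. ∎

## Appendix D. Discussion on the Previous Work

The cumulative regret lower bound of Jamshidi et al. (2024) is argued on the parallel graph. It gives all interventions the same mean and gives observation a larger one. On that graph $\mu_0=\sum_xP(X_i=x)\,\mu_{i,x}$, so no model has these means. This observation concerns the construction and does not refute the stated rate. None of our results relies on that bound, and Lemma 11 exhibits explicit models for the means used in ours.
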